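# SATISFYING MORE THAN HALF OF A WELL-CONDITIONED SYSTEM OF LINEAR INEQUALITIES IS P-HARD UNDER QUASI-POLYNOMIAL REDUCTIONS

Claude

*Autonomous unpublished manuscript*

The relaxation method solves a system $Ax>0$ of margin $\gamma$ with at most $\gamma^{-2}$ projections, and half of the inequalities can be satisfied trivially. We show that no fixed fraction above one half can be reached in polylogarithmic space, even when the margin is inverse polynomial, unless all of P can be decided in such space. For fixed $\varepsilon>0$, we convert a circuit of size $s$ and its input, in space $O(\log^2 s)$, into a matrix of size $s^{O(\log s)}$ with integer entries bounded by $s^{O(1)}$. If the circuit accepts, a $\pm1$ vector satisfies every inequality. If it rejects, no real vector satisfies more than a fraction $1/2+\varepsilon$. Under a corresponding assumption on randomized parallel computation, this answers negatively a question of Long and Servedio for learners that output a halfspace.

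## 1. Introduction

Suzuki [1] looked for a fast method for linear programming built from linear computations. On the hyperplane of the known optimum value, his Algorithm I projects onto violated constraints, so it is a relaxation method in the sense of [2],[3]. His Algorithm II waits until just one constraint is violated and then eliminates a variable. This raises the question of how quickly any method can reduce the *number* of violated constraints, if each iteration may solve linear systems or do any other fast parallel computation.

Linear programming is P-complete [4], and approximating its optimum value is also hard [5],[6]. Kalai, Raz and Regev [7] obtained hardness of approximation over a fixed polyhedron, under reductions of the kind used here. These results concern feasible points and optimum values. They do not exclude a fast parallel method that gives up one percent of the constraints. Nor does the hardness of learning halfspaces in parallel [8], which uses inverse polynomial error. The threshold $1/2$ is NP-hard to exceed on *nearly* feasible systems [9],[10], but this says nothing about feasible ones.

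For systems of margin $\gamma$, Long and Servedio [11] gave a parallel learning algorithm with time about $1/\gamma$; see [12] for recent algorithms. They asked whether time polylogarithmic in the dimension and in $1/\gamma$ is possible, even for constant accuracy.

We prove hardness for systems that are exactly feasible and have inverse polynomial margin, at the best possible threshold $1/2$. The proof uses several familiar ideas: local tables as in [13],[7], random restriction of claims about a computation [14],[15], tensor trains [16], and the splitting of a vector into its largest entries and a tail [17]. The main new step is a random restriction that nearly preserves the Euclidean norm of a table unless there is a substantial tail (Proposition 3). It lets us follow a long computation without exponentially large coefficients, which would destroy the margin.

## 2. Problem

Let $A$ be a nonzero integer $m\times n$ matrix with rows $a_i^\top$. A point $x$ *satisfies* row $i$ if $a_i^\top x>0$. The *margin* of $A$ is

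$$\gamma=\max_{\|x\|=1}\ \min_i a_i^\top x\ \big/\ \max_i\|a_i\|. \qquad (1)$$

Norms are Euclidean unless stated otherwise. Given that $\gamma$ is not too small, we wish to satisfy as many rows as possible. Two facts are well known.

**Proposition 1** Let $\gamma>0$.

(i) Starting from $0$, repeated projection onto a most violated constraint of $Ax\ge\mathbf 1$ satisfies all rows within $\gamma^{-2}$ steps.

(ii) A point satisfying at least half of the rows can be found in NC.

*Proof* (i) There is $\hat x$ with $A\hat x\ge\mathbf 1$ and $\|\hat x\|\max_i\|a_i\|=1/\gamma$. While some row is unsatisfied, a step decreases $\|x-\hat x\|^2$ by at least $1/\max_i\|a_i\|^2$.

(ii) For some $v\in\{1,\dots,mn\}$, the point $x=(1,v,\dots,v^{n-1})$ is orthogonal to no row. Take $x$ or $-x$. □

We describe computations as follows. Let $F$ be the field with $q$ elements. A *program* has $W=2^h$ registers, indexed by $\{0,1\}^h$, with given initial contents $u_0\in F^W$. At step $t=1,\dots,s$ it reads two registers $p_t,p'_t$, possibly equal. It applies a tabulated function $\varphi_t:F^2\to F$ to their contents and adds the result to a register $p''_t\notin\{p_t,p'_t\}$. The contents after step $t$ are denoted by $u_t$. The program *accepts* if register $p_s$ is nonzero at the end.

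Our standing assumptions are these.

(A1) $\varepsilon\in(0,1)$ is fixed. Implied constants may depend on $\varepsilon$.

(A2) $q$ is a power of $2$ and exceeds a constant depending on $\varepsilon$.

(A3) $2\le W\le q$ and $1\le s\le q$.

**Theorem** Under (A1)–(A3), one can compute from a program, in space $O(h\log q)$, an integer $m\times n$ matrix $A$ with $m,n\le q^{O(h)}$ and rows of $\ell_1$-norm at most $q^{O(1)}$, such that the following hold.

(i) If the program accepts, then $Ax^*\ge\mathbf 1$ for some $x^*\in\{-1,1\}^n$. In particular $\gamma\ge q^{-O(h)}$.

(ii) If the program rejects, then for every $x\in\mathbb R^n$ and every $\lambda\in\mathbb R$,

$$\Big|\,\#\{i: a_i^\top x>\lambda\}-\#\{i: a_i^\top x<-\lambda\}\,\Big|\le\varepsilon m. \qquad (2)$$

In particular, no point satisfies more than $(1+\varepsilon)m/2$ rows.

The proof occupies Sections 3–5.

## 3. Frames, Random Sums and Their Properties

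Let $\chi(\alpha)=(-1)^{\operatorname{Tr}\alpha}$, where $\operatorname{Tr}$ is the trace from $F$ to its two-element subfield. For vectors or matrices over $F$, let $\langle\cdot,\cdot\rangle$ be the sum of the entrywise products.

For $0\le i\le h$, we may write an element of $F^W$ as a $2^i\times2^{h-i}$ matrix, with the first $i$ bits of a register as its row index. A *frame* is a pair $V=(L,R)$ with $L\in F^{2^i\times d}$ and $R\in F^{2^{h-i}\times d'}$. No rank condition is imposed. The *table* of a function $y:F^W\to\mathbb R$ on $V$ is

$$\mu(B)=\mathbb E_M\big[\,y(LMR^\top)\,\chi\langle M,B\rangle\,\big],\qquad B\in F^{d\times d'}, \qquad (3)$$

where $M$ is uniform in $F^{d\times d'}$. For a real function $v$ on matrices, put $\hat v(M)=\sum_B v(B)\chi\langle M,B\rangle$. Orthogonality of characters gives

$$\hat\mu(M)=y(LMR^\top),\qquad \mathbb E_M\,\hat v(M)^2=\|v\|^2. \qquad (4)$$

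To *fold* a matrix with $d$ columns, choose $\kappa\in F^{d-1}$ uniformly subject to $\kappa_1=\kappa_2=0$, and multiply on the right by

$$K=\begin{pmatrix}I_{d-1}\\ \kappa^\top\end{pmatrix}. \qquad (5)$$

Thus multiples of the last column are added to the other columns, and the last column is removed. The first two columns are unchanged.

**Proposition 2**

(i) The entries of a table sum to $y(0)$.

(ii) If $y(\theta)=\chi\langle\theta,u\rangle$, its table is the indicator of the single matrix $L^\top uR$.

(iii) If $\mu$ is the table on $(L,R)$, the table on $(LK,R)$ is $\pi\mu$, where
$$(\pi\mu)(B')=\sum_{B:\,K^\top B=B'}\mu(B).$$
The transposed statement holds for a fold of $R$.

*Proof* For (i), put $M=0$ in (4). For (ii), use $\langle LMR^\top,u\rangle=\langle M,L^\top uR\rangle$. For (iii), use (4) and the identity $\widehat{\pi v}(M')=\hat v(KM')$. □

Let $\operatorname{tail}_k(v)$ be the norm of a vector $v$ after its $k$ entries of largest absolute value are deleted. This is the distance from $v$ to the set of vectors with at most $k$ nonzero entries.

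**Proposition 3** Let $g\ge5$ be an integer, $r=2g^2+6$, $r<d\le2r$ and $k\le q^{g^2}/4$. Let $\nu$ be a real function on $F^{d\times r}$ that does not depend on $\kappa$. With probability at least $1-2q^{-4}$,

$$\big|\,\|\pi\nu\|-\|\nu\|\,\big|\le3\operatorname{tail}_k(\pi\nu)+3q^g\operatorname{tail}_k(\nu). \qquad (6)$$

*Proof* Write $\nu=v+e$ and $\pi\nu=v'+e'$, where $v$ and $v'$ consist of the respective $k$ largest entries in absolute value.

We first consider $\pi v$. If $B\ne0$ and $K^\top B=0$, then the last row of $B$ is nonzero, and $B$ determines $\kappa$. For a given $B$ this has probability at most $q^{-(d-3)}\le q^{-(r-2)}$. Hence, except with probability $k^2q^{-(r-2)}\le q^{-4}$, the map $B\mapsto K^\top B$ is injective on the support of $v$. In that case

$$\|\pi v\|=\|v\|. \qquad (7)$$

We next consider $\pi e$. Let $\mathcal E$ be the set of $M'\in F^{(d-1)\times r}$ whose rows $3,\dots,r$ have rank at most $r-2-g$. There are at most $4q^{g(r-2-g)}$ subspaces of dimension $g$ in $F^{r-2}$. Each consists of linear dependencies among these rows with probability $q^{-gr}$. Therefore

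$$\Pr[M'\in\mathcal E]\le4q^{-g^2-2g}\le q^{-g^2}. \qquad (8)$$

For a function $f$ of $M'$, define the seminorm $\|f\|_*$ by $\|f\|_*^2=\mathbb E_{M'}[f(M')^2\,\mathbf 1_{M'\notin\mathcal E}]$.

The matrix $KM'$ is $M'$ with the additional row $\kappa^\top M'$. If $M'\notin\mathcal E$, this row is uniform on a space of dimension at least $r-1-g$. So for every $M\in F^{d\times r}$,

$$\Pr_{\kappa,M'}[\,M'\notin\mathcal E,\ KM'=M\,]\le q^{g+1}q^{-dr}.$$

With (4) this gives $\mathbb E_\kappa\|\widehat{\pi e}\|_*^2\le q^{g+1}\|e\|^2$. By Markov's inequality, except with probability $q^{-4}$,

$$\|\widehat{\pi e}\|_*\le q^{(g+5)/2}\|e\|\le q^g\|e\|. \qquad (9)$$

Finally, put $\delta=v'-\pi v=\pi e-e'$. It has at most $2k$ nonzero entries, so $\hat\delta(M')^2\le2k\|\delta\|^2$ for every $M'$. By (8), the set $\mathcal E$ contributes at most half of $\mathbb E\,\hat\delta^2=\|\delta\|^2$. Hence

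$$\|\delta\|\le2\|\hat\delta\|_*\le2q^g\|e\|+2\|e'\|.$$

By (7), the left side of (6) is at most $\|\delta\|+\|e\|+\|e'\|$. This proves (6). □

The next proposition turns a substantial tail into a nearly symmetric random sum.

**Proposition 4** There are positive integers $w$ and $c$, depending only on $\varepsilon$, with the following property. Let $C\ge3$, let $J\ge c\ln C$ be an integer, and let $z\in\mathbb R^N$ and $\xi\in\mathbb R$ satisfy

$$\|z\|\le CT,\qquad\Big|\xi+\sum_l z_l\Big|\le CT,\qquad\text{where }T=\operatorname{tail}_{4^J}(z). \qquad (10)$$

Choose $j$ uniformly from $\{1,\dots,J\}$ and put $\tau=4^{-j}$. Given $j$, choose $S\subseteq\{1,\dots,N\}$ so that the events $l\in S$ are $w$-wise independent, each with probability $\tau$. Then $Y=\tau\xi+\sum_{l\in S}z_l$ satisfies

$$\big|\Pr[Y>\lambda]-\Pr[Y<-\lambda]\big|\le3\varepsilon/4\qquad\text{for all }\lambda. \qquad (11)$$

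*Proof* If $T=0$, then $z=0$ and $\xi=0$, and (11) is clear. Suppose $T>0$, and let $\eta\in(0,1)$ be a constant to be chosen below.

For $0\le j\le J$, let $T_j=\operatorname{tail}_{4^j}(z)$, and let $2^jf_j$ be the sum of the $4^j$ largest absolute values in $z$. The Cauchy–Schwarz inequality gives

$$f_{j+1}\le\tfrac12f_j+\tfrac{\sqrt3}{2}\,(T_j^2-T_{j+1}^2)^{1/2}.$$

Thus $f_{j+1}^2\le\frac12f_j^2+\frac32(T_j^2-T_{j+1}^2)$, and $\Phi_j=f_j^2+2T_j^2$ satisfies

$$\Phi_{j+1}\le\Phi_j-f_j^2/2. \qquad (12)$$

If $f_j>\eta T_j$, then $\Phi_j\le3f_j^2/\eta^2$, and so $\Phi_{j+1}\le(1-\eta^2/6)\Phi_j$. Since $\Phi_0\le2C^2T^2$ and $\Phi_J\ge2T^2$, this happens for at most $12\eta^{-2}\ln C$ indices $j<J$. Therefore, if $c$ is large enough in terms of $\eta$ and $\varepsilon$, all but $\varepsilon J/4$ indices $j\in\{1,\dots,J\}$ satisfy

$$f_j\le\eta T_j\quad\text{and}\quad2^j\ge C/\eta. \qquad (13)$$

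Fix such a $j$. Put $\sigma^2=\tau(1-\tau)T_j^2$, so that $\sigma\ge2^{-j}T_j/2$. Write

$$Y=Y_1+Y_2+\tau\Big(\xi+\sum_lz_l\Big),$$

where $Y_2$ sums $z_l(\mathbf 1_{l\in S}-\tau)$ over the $4^j$ largest entries and $Y_1$ sums it over the rest. By (10) and (13):

- the last term is at most $2\eta\sigma$ in absolute value;
- $\mathbb E|Y_2|\le2\tau\,2^jf_j\le4\eta\sigma$;
- each summand of $Y_1$ is at most $2^{-j}f_j\le2\eta\sigma$ in absolute value.

The first $w$ moments of $Y_1/\sigma$ are those of the corresponding independent sum. That sum has mean $0$ and variance $1$, and its cumulant of any fixed order $\ell\ge3$ is $O_\ell(\eta^{\ell-2})$. So along any sequence of instances with $w\to\infty$ and $\eta\to0$, the method of moments shows that $Y_1/\sigma$ converges in distribution to the standard normal law. Then so does $Y/\sigma$. Since the limit is continuous, the distribution functions converge uniformly.

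We can therefore fix $w$ and $\eta$, depending only on $\varepsilon$, so that the distribution function of $Y/\sigma$ is always within $\varepsilon/4$ of the standard normal one. Given $j$, the left side of (11) is then at most $\varepsilon/2$. The excluded indices contribute at most $\varepsilon/4$. □

## 4. A Method for Constructing the Inequalities

The variables are meant to be the signs $\chi\langle\theta,u_t\rangle$ for a family of vectors $\theta$. For these values each table is the indicator of one matrix, so every sum of table entries is nonnegative. Our inequalities are essentially random sums of this kind.

A step of the program can be checked on a frame that contains the two registers being read. We join this frame by folds to a frame common to all steps. By Proposition 3, a point can depart from the true computation only by creating a tail. By Proposition 4, it then loses about half of the inequalities.

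**Construction**

*Step 0 (Constants):* Take $w$ and $c$ from Proposition 4, and put

$$g=3c+5,\quad r=2g^2+6,\quad C=q^{2g},\quad J=\lceil c\ln C\rceil,\quad k=4^J+1. \qquad (14)$$

Then $k\le5q^{3cg}\le q^{g^2}/4$. The numbers $w,g,r$ depend only on $\varepsilon$.

*Step 1 (Frames):* Let $L_0$ and $R_h$ both be the $1\times r$ matrix of ones. For $i=0,\dots,h-1$, obtain $L_{i+1}$ from $L_i\otimes I_2$ by $r$ folds.

For each step $t$, define $R_{h-1},\dots,R_0$ in this order. We maintain the property that the first two columns of $R_i$ are the unit vectors indexed by the last $h-i$ bits of $p_t$ and $p'_t$. Given $R_{i+1}$, the two required vectors occur in $I_2\otimes R_{i+1}$, one coming from the first column of $R_{i+1}$ and one from the second. Move them to the front and call the result $\tilde R_i$. Obtain $R_i$ from $\tilde R_i$ by $r$ folds.

The $2hr$ vectors $\kappa$ used in these folds are independent. We call their list the *seed*, and use the same seed for all $t$.

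The *walk* for step $t$ passes, for $i=0,\dots,h-1$, through the frames

$$(L_i,R_i),\ \dots,\ (L_i,\tilde R_i),\ (L_i\otimes I_2,R_{i+1}),\ \dots,\ (L_{i+1},R_{i+1}). \qquad (15)$$

The first dots undo the folds of $\tilde R_i$ one at a time, and the second dots perform the folds of $L_i\otimes I_2$. The two middle frames define the same map $M\mapsto LMR^\top\in F^W$, up to a permutation of the entries of $M$. Hence their tables are permutations of each other.

The walk begins at $V_t=(L_0,R_0)$. It ends at $V^\circ=(L_h,R_h)$, which does not depend on $t$.

*Step 2 (Variables):* Introduce a variable $\xi$. For $1\le t\le s$, introduce a variable $y_t(\theta)$ for each nonzero $\theta=LMR^\top$ that arises from some frame for some seed. Set

$$y_t(0)=\xi,\qquad y_0(\theta)=\xi\,\chi\langle\theta,u_0\rangle. \qquad (16)$$

Let $\mu_{t,V}$ be the table of $y_t$ on $V$. Its entries are linear forms in the variables.

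*Step 3 (Tables):* For a given seed, make the following list. For $t=1,\dots,s$ in turn, list the tables of $y_{t-1}$ along the walk from $V^\circ$ to $V_t$, and then the tables of $y_t$ from $V_t$ back to $V^\circ$. By (A2) and (A3), the number of tables is

$$D=2s\,\big(h(2r+1)+1\big)\le q^2.$$

*Step 4 (Residuals):* For $V_t=(L_0,R_0)$, let $G_t=L_0^\top e_tR_0$, where $e_t$ is the unit row vector of register $p''_t$. The entries $(1,1)$ and $(1,2)$ of $G_t$ are zero. Hence

$$\psi_t(B)=B+\varphi_t(B_{11},B_{12})\,G_t$$

is a permutation of $F^{r\times r}$. It maps $L_0^\top u_{t-1}R_0$ to $L_0^\top u_tR_0$. The *residuals* are the linear forms

$$\mu_{t,V_t}(\psi_t(B))-\mu_{t-1,V_t}(B)\qquad(1\le t\le s,\ B\in F^{r\times r}), \qquad (17)$$

$$\mu_{s,V_s}(B)\qquad(B\in F^{r\times r},\ B_{11}=0). \qquad (18)$$

Let $z=(z_1,\dots,z_N)$ consist of all entries of the $D$ tables, together with $k$ copies of every residual and $k$ copies of its negative. Here $N=q^{O(1)}$ does not depend on the seed. By Proposition 2(i),

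$$\sum_lz_l=D\xi. \qquad (19)$$

*Step 5 (Rows):* Identify $1,\dots,N$ with distinct elements of a field of characteristic $2$ whose size is at least $\max(N,4^J)$ and at most twice this number. Take a seed, an index $j\in\{1,\dots,J\}$, and a polynomial of degree less than $w$ over that field. Let $S$ be the set of $l$ at which the first $2j$ bits of the value of the polynomial are zero. For every such choice, include in $A$ the row of coefficients of

$$4^Jq^{2r^2}\Big(4^{-j}\xi+\sum_{l\in S}z_l\Big). \qquad (20)$$

For a uniformly random polynomial, $S$ has the distribution required in Proposition 4.

## 5. Validity of the Construction

**Proposition 5** The matrix $A$ is integral, has the size and norm bounds stated in the Theorem, and can be computed in space $O(h\log q)$.

*Proof* Every frame has $dd'\le2r^2$, so (20) clears the denominators in (3). The coefficients of each $z_l$ have $\ell_1$-norm at most $2$. Hence each row has $\ell_1$-norm $q^{O(1)}$. There are $q^{O(h)}$ seeds, and each gives $q^{O(1)}$ variables and rows.

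A vector $\theta$ can be named by a seed, a position in a walk and a matrix $M$. This takes $O(h\log q)$ bits. Each coordinate of $\theta$ is a product of $O(h)$ matrices of constant size over $F$. We can therefore compare two names coordinate by coordinate, and evaluate (16), within the stated space. We index the variables by $t$ and the first name of $\theta$. Each entry of $A$ is then a sum of $q^{O(1)}$ integers of $O(\log q)$ bits, which we compute one at a time. □

Let $x^*$ be the point with $\xi=1$ and $y_t(\theta)=\chi\langle\theta,u_t\rangle$. It is defined whether or not the program accepts.

**Proposition 6** If the program accepts, then $Ax^*\ge\mathbf 1$.

*Proof* By Proposition 2(ii), each table at $x^*$ is the indicator of $L^\top u_tR$. The residuals (17) vanish by the property of $\psi_t$ noted in Step 4. On $V_s$, the $(1,1)$ entry of $L_0^\top u_sR_0$ is the final content of register $p_s$. This is nonzero, so the residuals (18) also vanish. Thus $z\ge0$, and (20) is at least $1$. □

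**Proposition 7** Suppose the program rejects, and fix any real point $x$. For all but a fraction $2q^{-2}$ of the seeds, the values of $z$ and $\xi$ at $x$ satisfy (10).

*Proof* Let $T=\operatorname{tail}_{k-1}(z)$. For each listed table, define its *deviation* by

$$\nu_{t,V}=\mu_{t,V}-\xi\,\mathbf 1_{\{L^\top u_tR\}}.$$

This is the corresponding table at the point $x-\xi x^*$, so Proposition 2(iii) applies to it. By (16), the first deviation in the list is zero.

Each table is a part of $z$, and its deviation differs from it in at most one entry. Hence

$$\operatorname{tail}_k(\nu_{t,V})\le T. \qquad (21)$$

Let $\rho$ be the vector of all residuals. After any $k-1$ entries of $z$ are deleted, at least $k$ signed copies of each residual remain. Hence

$$k\|\rho\|^2\le T^2. \qquad (22)$$

Consider two consecutive tables that are related by a fold, in either order. The unfolded frame is determined by the other vectors of the seed. Since $x$ is fixed, the deviation on this frame is independent of the vector $\kappa$ of the fold. The side being folded has between $r+1$ and $2r$ columns, and the other side has $r$. Proposition 3 therefore applies, after transposing if necessary.

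There are fewer than $q^2$ such pairs. So (6) holds for all of them, except for a fraction $2q^{-2}$ of the seeds. Fix a seed outside this exceptional set.

We now bound the change in the norm of the deviation from one table to the next. There are four cases.

- At a fold, the change is at most $6q^gT$, by (6) and (21).
- Between the two middle frames of (15), it is zero.
- Between the end of step $t$ and the beginning of step $t+1$, it is zero, since both tables are $\mu_{t,V^\circ}$.
- Between $\nu_{t-1,V_t}$ and $\nu_{t,V_t}$, it is at most $\|\rho\|\le T$. Indeed, $\psi_t$ is a permutation, and (17) keeps its value when the tables are replaced by their deviations.

Summing along the list, we obtain

$$\|\nu_{t,V}\|\le6q^{g+2}T\qquad\text{for every listed table.} \qquad (23)$$

Since the program rejects, the matrix $B^*=L_0^\top u_sR_0$ of the frame $V_s$ has $B^*_{11}=0$. Thus $\xi+\nu_{s,V_s}(B^*)$ is one of the residuals (18). By (22) and (23),

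$$|\xi|\le7q^{g+2}T.$$

Every listed table therefore has norm at most $13q^{g+2}T$. Using (22) and (19), we get

$$\|z\|^2\le169\,Dq^{2g+4}T^2+2T^2\le(14q^{g+3}T)^2,$$

$$\Big|\xi+\sum_lz_l\Big|=(D+1)|\xi|\le14q^{g+4}T.$$

Since $g\ge5$ and $q$ is large, $14q^{g+4}\le q^{2g}=C$. □

*Proof of the Theorem* Propositions 5 and 6 give everything except (ii). Suppose the program rejects, and fix $x$ and $\lambda$. For a uniformly random row with a given seed, $a_i^\top x$ is the variable $Y$ of Proposition 4 multiplied by $4^Jq^{2r^2}$. By Propositions 4 and 7, the left side of (2) is at most $(3\varepsilon/4+2q^{-2})m\le\varepsilon m$. The last assertion follows by taking $\lambda=0$. □

## 6. Illustrative Examples

**Example 1** The vector $z=(2,-1,0,\dots,0)$ has sum $1$ and is not nonnegative. Yet a random sum with rate $\tau$ is negative with probability at most $\tau$. Infeasibility alone therefore does not force many violations. Proposition 7 excludes such sparse vectors.

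**Example 2** Let $\tau$ be small, and let $z$ have $1/(10\tau)$ entries equal to $-1$. Let its other entries be very small and very numerous, with sum $1+1/(10\tau)$ and squared norm $10^{-4}/\tau$. Its tail is then about $1/32$ of its norm.

Under independent sampling with rate $\tau$, the small entries contribute about $0.1$, with standard deviation about $0.01$. No entry $-1$ is sampled with probability about $e^{-0.1}$. So about 90 percent of the sums are positive, in spite of the tail. This is why Step 5 uses many rates. Inequality (12) shows that a vector can behave in this way for only a small fraction of them.

## 7. Consequences for Parallel Methods

A NAND circuit with a given input becomes a program with one register for each input and each gate, using $\varphi_t(\alpha,\beta)=1+\alpha\beta$. A last step reads the output register and adds zero to a spare register. For a circuit of size $s$ we may take $q=O(s)$ and $h=O(\log s)$.

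Circuit evaluation is P-complete under logarithmic-space reductions [18]. Hence the two cases of the Theorem are P-hard to distinguish under $O(\log^2s)$-space reductions with output size $s^{O(\log s)}$.

We use two standard simulations [19]. NC is contained in polylogarithmic space. A computation in space $\Sigma$, at least logarithmic in the input length, can be performed in parallel time $O(\Sigma^2)$ with $2^{O(\Sigma)}$ processors.

**Proposition 8** Fix $\varepsilon\in(0,1/2)$ and $\delta>0$. Suppose an algorithm using polylogarithmic space finds a rational point satisfying at least $(1/2+\varepsilon)m$ rows whenever $\gamma\ge2^{-(\log n)^\delta}$. Then every problem in P can be decided in polylogarithmic space.

*Proof* Construct $A$ from the circuit. Append zero columns until $(\log n)^\delta$ exceeds the bound $O(\log^2s)$ on $\log(1/\gamma)$ from the Theorem. The margin is unchanged and the size stays quasi-polynomial.

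Run the algorithm, rejecting if it exceeds its resource bounds, and count the rows that its output satisfies. The count reaches $(1/2+\varepsilon)m$ exactly when the circuit accepts. The composition of these computations uses polylogarithmic space. □

This covers every method with polylogarithmically many iterations, each computable in NC on data of polynomial length. Projections, Newton steps, rescalings and eliminations of variables are all allowed. By Proposition 1, the same systems are solved completely by $n^{o(1)}$ successive projections when $\delta<1$, and the fraction $1/2$ is attainable in NC.

**Proposition 9** Fix $\varepsilon\in(0,1/2)$. Suppose a parallel algorithm learns halfspaces of margin $\gamma$ on the unit ball of $\mathbb R^n$ with $\operatorname{poly}(n,1/\gamma)$ processors in time $\operatorname{poly}(\log n,\log(1/\gamma))$, counting bit operations. Suppose that, for every distribution of examples with that margin, it outputs with probability at least $2/3$ a rational *halfspace* of accuracy at least $1/2+\varepsilon$. Then every problem in P has a randomized parallel algorithm with polylogarithmic time and $s^{O(\log s)}$ processors on inputs of length $s$.

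*Proof* Let $Q=q^{O(1)}$ bound the norms of the rows. Choose a row $a_i$ at random. With equal probabilities, give the learner $a_i/Q$ as a positive example or $-a_i/Q$ as a negative one.

In the accepting case, $x^*$ separates these examples with margin $s^{-O(\log s)}$. In the rejecting case, (2) shows that every halfspace, whether or not its boundary passes through the origin, has accuracy at most $(1+\varepsilon)/2$. We distinguish the cases by computing the accuracy of the output. □

The dependence on $h$ gives a further consequence. Suppose the fraction $1/2+\varepsilon$ could be reached with polynomially many processors in time $\gamma^{-o(1)}(\log mn)^{O(1)}$. Then, for every fixed $W$, programs of $q$ steps could be evaluated in time $q^{o(1)}$ with $q^{O(\log W)}$ processors. The usual method of repeated doubling works with all $q^W$ configurations.

## 8. Conclusion

On systems of inverse polynomial margin, the relaxation method satisfies all inequalities in polynomial time. No NC algorithm can guarantee a fixed fraction above one half on such systems, unless P is contained in polylogarithmic space.

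Our reduction has quasi-polynomial size, so we do not obtain the consequence P = NC. We also treat only fixed $\varepsilon$. Proposition 9 concerns learners that output a halfspace, and makes no claim about the other hypotheses allowed in [11].
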